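# Sharp Approximation Thresholds for Resilient Leader Selection using Leaky Forcing in Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an efficient algorithm can choose leaders that keep an $n$-node network strong structurally controllable despite $\ell$ misbehaving nodes or edges. Let $\ell=\lceil n^\lambda\rceil$ for a fixed rational $\lambda\in(0,1)$. Making every node a leader has approximation ratio $n^{1-\lambda}$, and no polynomial-time algorithm improves this exponent unless P = NP. For randomized polynomial-time algorithms that may call a SAT or integer programming solver, the best exponent is $\min\{\lambda,1-\lambda\}$, unless the polynomial hierarchy collapses. In particular, such algorithms can guarantee ratio $\sqrt n$ for every $\ell$, and under the same assumption they cannot guarantee $n^{1/2-\varepsilon}$. Under the Exponential Time Hypothesis, ratio $n^{1-\varepsilon}$ is also impossible in time $f(\ell)n^{o(\ell)}$.

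## I. Introduction

A set of leaders makes a network strong structurally controllable (SSC) exactly when it is a zero forcing set of the network graph [2]. Abbas [1] studied leader sets that keep this property despite $\ell$ leak nodes, $\ell$ non-forcing edges, or $\ell$ removed edges. He proved that all three requirements define the same sets, the $\ell$-leaky forcing sets ($\ell$-LFS) of Dillman and Kenter [3]. The equivalence of the first two also appears in [4].

The computational side was left open. A greedy heuristic for $\ell=1$ is given in [1], with the observation that its cost grows quickly with $\ell$, and with a request for efficient heuristics for large $\ell$. In this paper we find the limit of what such heuristics can guarantee. Our contributions are as follows, where $\ell=\lceil n^\lambda\rceil$ in the first two items.

- Unless P = NP, no polynomial-time algorithm has ratio $n^{1-\lambda-\varepsilon}$. It is hard even to tell networks where $n^{\lambda+\varepsilon}$ leaders suffice from networks that need $n^{1-\varepsilon}$ (Section IV).
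- Ratio $n^{\min\{\lambda,1-\lambda\}-\varepsilon}$ is $\Sigma_2^p$-hard. It therefore remains out of reach with a solver, unless the polynomial hierarchy collapses (Section IV).
- Under the Exponential Time Hypothesis (ETH), ratio $n^{1-\varepsilon}$ cannot be achieved in time $f(\ell)n^{o(\ell)}$ (Section IV).
- For every $\ell$, a randomized algorithm with a solver has ratio $\min\{\ell,n/\ell\}\le\sqrt n$ (Section V).

The lower bound noted in [1] is NP-hardness, inherited from zero forcing [6]. Dillman and Kenter [3] compute optimal sets by integer programming with constraint generation, and Bjorkman et al. [5] identify the certification of a leader set as the main difficulty. We know of no earlier polynomial-factor lower bound for this problem. Exact $\Sigma_2^p$-completeness is known for many other problems of blocking all solutions [7].

Several ideas below come from elsewhere. The use of dispersers and expanders to create gaps in $\Sigma_2^p$ is due to Umans [8]; see also [9]. Our levels follow the conflict-free coloring of intervals [11], and isolating elements with one expander per scale resembles Indyk's selectors [12]. Our routing argument adapts almost-everywhere routing [13] and Valiant's random intermediate destinations [14]. The algorithm adapts the counterexample sampling of [15], [16]. The obstacle specific to leader selection is that any small gadget can be disabled cheaply by making all of its nodes leaders. The reductions must withstand this while using few leaders themselves.

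Section II collects preliminaries, and Section III formulates the problem. Section IV proves the lower bounds, Section V gives the matching algorithm, and Section VI concludes.

## II. Preliminaries

Graphs $G=(V,E)$ are simple and undirected, $n=|V|$, and logarithms have base two.

### A. Leaky Forcing and Forts

The leaders $V'\subseteq V$ are initially black and the other nodes are white. Given a *leak set* $L\subseteq V$, a black node outside $L$ with exactly one white neighbor turns that neighbor black. We say that $V'$ *survives* $L$ if all nodes eventually become black.

**Definition 1.** For $1\le\ell\le n$, an *$\ell$-LFS* is a set that survives every leak set of size $\ell$. The minimum size of an $\ell$-LFS is $z_\ell(G)$.

**Definition 2.** For $T\subseteq V$, let $\partial T$ be the set of nodes outside $T$ with exactly one neighbor in $T$. The *cost* of $T$ is $c(T)=|\partial T|$. An *$\ell$-fort* is a nonempty set of cost at most $\ell$.

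**Lemma 2.1** ([3]). *A set $V'$ survives $L$ if and only if it meets every nonempty $T$ with $\partial T\subseteq L$. Hence $V'$ is an $\ell$-LFS if and only if it meets every $\ell$-fort.*

*Proof.* If forcing stops with white set $T\neq\emptyset$, then $\partial T\subseteq L$. Conversely, if $T$ is initially white, its first black node must be forced by a node of $\partial T$. ∎

### B. Expanders

**Theorem 2.2** (Guruswami, Umans and Vadhan [10, Theorems 1.3 and 3.5]). *Fix a rational $\alpha\in(0,1)$. For every $b\ge2$ there is an integer $D$ with $16\le D\le b^{O(1)}$ and the following property. For every $K\ge2$ there is a map $\Gamma:\{0,1\}^b\times[D]\to[R]$ with $R\le D^2K^{1+\alpha}$, computable in time $b^{O(1)}$, such that*
$$|\Gamma(S)|\ge\tfrac{15}{16}D|S|\qquad\text{whenever }|S|\le K.$$

Here $\Gamma(S)$ is the image of $S\times[D]$, and we call $K$ the *capacity*. In [10], $K\le 2^b$ and $D$ is a power of two that may depend on $K$. Larger capacities impose nothing new. Taking disjoint copies of $[R]$ raises $D$ to a common value and preserves the bound on $R$.

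We view $\Gamma$ as a bipartite graph. If $|S|\le K$, counting edges shows that at least $2|\Gamma(S)|-D|S|\ge\frac78D|S|$ elements of $[R]$ have exactly one neighbor in $S$.

## III. Approximate Resilient Leader Selection

An algorithm has *ratio* $\rho$ if, given $G$ and $\ell$, it returns an $\ell$-LFS of size at most $\rho\,z_\ell(G)$. A randomized algorithm must do so with probability at least $2/3$. By the equivalence theorem of [1], all results below apply equally to non-forcing edges and to removable edges.

We consider two kinds of algorithms.

***1) Polynomial-time algorithms.*** If $V'\ne V$ is an $\ell$-LFS, then $\partial(V\setminus V')\subseteq V'$, so Lemma 2.1 gives $|V'|>\ell$. Thus
$$z_\ell(G)\ge\ell, \tag{1}$$
and returning $V$ has ratio $n/\ell$.

***2) Solver-assisted algorithms.*** These are randomized polynomial-time algorithms with an NP oracle. They include every method that solves polynomially many SAT instances or integer programs of polynomial size, with the solver's own time not counted. If such an algorithm decides a $\Sigma_2^p$-hard problem, then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. The polynomial hierarchy then collapses, by the relativized Karp–Lipton theorem [19].

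## IV. Limits of Resilient Leader Selection

### A. Main Result

**Theorem 4.1.** *Fix a rational $\lambda\in(0,1)$ and $\varepsilon>0$, and consider connected $n$-node graphs with $\ell=\lceil n^\lambda\rceil$.*

1. *It is coNP-hard to distinguish $z_\ell(G)\le n^{\lambda+\varepsilon}$ from $z_\ell(G)\ge n^{1-\varepsilon}$. Unless P = NP, no polynomial-time algorithm has ratio $n^{1-\lambda-\varepsilon}$.*
2. *It is $\Sigma_2^p$-hard to distinguish $z_\ell(G)\le n^{\max\{\lambda,1-\lambda\}+\varepsilon}$ from $z_\ell(G)\ge n^{1-\varepsilon}$. Unless the polynomial hierarchy collapses, no solver-assisted algorithm has ratio $n^{\min\{\lambda,1-\lambda\}-\varepsilon}$.*

Both exponents are optimal, by (1) and Theorem 5.1. The proof uses three lemmas. The first builds a long path whose cheapest subsets are prescribed pairs. The second uses such paths to turn a formula into a network. The third provides the formulas needed for part 2.

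### B. Tracks

**Definition 3.** A *$(p,M)$-track* consists of a path $u_0,u_1,\dots,u_{2p+1}$ and further nodes, called *hubs*, whose neighbors are among the *inner nodes* $u_1,\dots,u_{2p}$. Its *cells* are the pairs $\{u_{2i-1},u_{2i}\}$ for $1\le i\le p$. We require that every cell has cost exactly $M$, and that every other nonempty set of inner nodes has cost at least $1.1M$.

**Lemma 4.2.** *Fix a rational $\alpha\in(0,1)$. There is a constant $C$ such that, for all integers $p\ge4$ and $M\ge\log^Cp$, a $(p,M)$-track with at most $M^{1+\alpha}\log^Cp$ hubs can be built in time polynomial in $p$ and $M$.*

*Proof.* Use Theorem 2.2 with $b=\lceil\log 2p\rceil$, and take $C$ large enough that $M\ge3000D$. Put $\mu=\lfloor0.42M/D\rfloor\ge1260$. The *level* of the $i$-th cell, and of its two nodes, is the exponent of $2$ in $i$. There are three kinds of hubs.

*Level hubs.* For each level $j$ and each power of two $K$ with $64\le K<16\mu$, attach $\mu_K$ copies of the expander of capacity $DK$ to the nodes of level $j$. The right-hand nodes of each copy are new hubs. Here $\mu_{64}=\mu$, and $\mu_K=\lceil8\mu/K\rceil$ for $K\ge128$. Since
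$$\sum_K\mu_K\le\mu+\mu/8+\log(16\mu)\le\tfrac76\mu,$$
each inner node has at most $\frac76D\mu$ neighbors among these hubs.

Let $S$ be a set of nodes of level $j$ with $|S|\le8D\mu$. We claim that the number of hubs of level $j$ with exactly one neighbor in $S$ is at least
$$\tfrac78D\mu\min\{|S|,3\}. \tag{2}$$
If $|S|\le64$, use the copies for $K=64$. Otherwise take the largest available $K$ with $K/2\le|S|$. Then $K\ge128$. Also $|S|\le DK$, because either $|S|<K$ or $K$ is the largest available value, which is at least $8\mu$. Since $\mu_K|S|\ge4\mu$, the copies for this $K$ give (2).

*Cell hubs.* Attach $3\mu$ copies of the expander of capacity $2$ to the set of cells. A hub attached to a cell is joined to both of its nodes.

*Padding hubs.* So far the $i$-th cell has some cost $c_i\le2+\frac73D\mu\le M$. Add hubs $h_1,\dots,h_M$, and join $h_k$ to $u_{2i-1}$ when $k\le M-c_i$. Now every cell has cost exactly $M$.

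Let $T$ be a nonempty set of inner nodes that is not a cell. It suffices to show that $c(T)\ge\frac{21}8D\mu$, because $\frac{21}8(0.42M-D)\ge1.1M$.

If $|T|\le2$, then $T$ meets each cell in at most one node, and the cell hubs give the bound.

Suppose $|T|\ge3$. Cut $T$ into $\kappa$ *runs* wherever at least two consecutive path nodes are missing from it. The path nodes just before and just after the runs are $2\kappa$ distinct members of $\partial T$. So we may assume that $\kappa<2D\mu$.

The cells met by one run are consecutive, and between two cells of level $j$ lies a cell of higher level. Therefore a run with $a$ nodes above level $j$ meets at most $a+1$ cells of level $j$. Scan the levels from the highest downward, and stop once at least three nodes of $T$ have been seen. At most two nodes of $T$ lie above any scanned level, so that level contains at most $2(\kappa+2)\le8D\mu$ nodes of $T$. Summing (2) over the scanned levels gives $c(T)\ge\frac{21}8D\mu$.

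Finally, $\mu_KK\le64\mu$, so each level has $O(D^4\mu^{1+\alpha})$ hubs. There are $O(\log p)$ levels, $O(D^2\mu)$ cell hubs and $M$ padding hubs. The stated bound follows for large $C$. ∎

### C. From Formulas to Networks

**Definition 4.** A *guarded formula* $\Phi$ on $N\ge1$ Boolean variables consists of one *root clause*, which is a disjunction of literals, and *rules* $\sigma\Rightarrow\sigma_1\vee\dots\vee\sigma_r$ between literals. Its *size* is the number of variables plus the number of rules.

Under a partial assignment, a literal *holds* if its variable is assigned and the literal is true. A *solution* is a partial assignment under which some root literal holds, and every rule whose premise holds has a conclusion that holds.

The *blocking number* $\beta(\Phi)$ is the least size of a set $X$ of variables such that no solution leaves all of $X$ unassigned. Thus $\beta(\Phi)\le N$, and $\beta(\Phi)=0$ exactly when there is no solution.

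**Lemma 4.3.** *Fix rationals $\lambda\in(0,1)$ and $0<\delta<\min\{\lambda,1-\lambda\}$. Let $n$ be sufficiently large and $\ell=\lceil n^\lambda\rceil$. From a guarded formula $\Phi$ with $N$ variables and size at most $n^{\lambda-\delta}$, one can build in time polynomial in $n$ a connected $n$-node graph $G$ with*
$$\frac{n}{8N}\,\beta(\Phi)\;\le\;z_\ell(G)\;\le\;\frac nN\,\beta(\Phi)+n^{\lambda+\delta}.$$

*Proof.* Apply Lemma 4.2 with $\alpha=\delta/2$. Choose $H\in\{\lfloor n^{\lambda+\delta}\rfloor-1,\lfloor n^{\lambda+\delta}\rfloor\}$ with $n-H$ even, and put
$$w=\Big\lfloor\frac n{7N}\Big\rfloor,\qquad q=\frac{n-H}2-2Nw,\qquad M_1=\lceil\log^Cn\rceil,\qquad M_0=\ell-NM_1.$$
For large $n$ we have $w\ge n/(8N)$, $q\ge Nw$, $M_0\ge M_1$ and $1.1M_0>\ell$.

Take a $(q,M_0)$-track $Q$. For each variable $x$ take a $(2w,M_1)$-track $P_x$, and label $w$ of its cells by $x$ and the other $w$ by $\neg x$. The $n-H$ inner nodes of these tracks are the *working nodes*. Add the following hubs.

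- *Toll hubs.* For each $x$, add $M_1$ hubs joined to the first node of every cell of $Q$ and to all inner nodes of $P_x$.
- *Root hub.* Add one hub joined to the first node of every cell of $Q$ and to both nodes of every cell labeled by a root literal.
- *Rule hubs.* For each rule, add one hub joined to the first node of every cell labeled by its premise and to both nodes of every cell labeled by one of its conclusions.
- *Watch hubs.* Connect the paths of the tracks $P_x$ end to end, and add a new node at each end. Attach to this long path the hubs of an $(N(2w+1),\ell+1)$-track. Join each of these hubs also to all inner nodes of $Q$.

The number of non-working nodes is at most $(n^{\lambda-\delta}+\ell^{1+\alpha})\log^{O(1)}n$, which is less than $H$. Add new nodes to bring it to $H$, and add edges between non-working nodes to make $G$ connected. Neither step changes the cost of a set of working nodes.

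*Claim. A set $T$ of working nodes is an $\ell$-fort if and only if it consists of one cell of $Q$ and at most one cell of each $P_x$, and the labels of the latter cells form a solution of $\Phi$.*

If $T$ is nonempty and misses $Q$, the long path and the watch hubs give $c(T)\ge\ell+1$. If $T\cap Q$ is nonempty and is not a cell, the nodes of $Q$ give $c(T)\ge1.1M_0>\ell$.

Suppose that $T\cap Q$ is a cell. Then $Q$ contributes $M_0$ nodes to $\partial T$, and no watch hub lies in $\partial T$. For each $x$, the track $P_x$ and its toll hubs together contribute exactly $M_1$ nodes if $T\cap P_x$ is empty or a cell, and more otherwise. Since $M_0+NM_1=\ell$, the set $T$ is an $\ell$-fort exactly when every $T\cap P_x$ is empty or a cell, and no root or rule hub lies in $\partial T$.

When every $T\cap P_x$ is empty or a cell, the labels define a partial assignment. The root hub has exactly one neighbor in $T$ precisely when no root literal holds. A rule hub has exactly one neighbor in $T$ precisely when its rule is violated. This proves the claim.

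For the upper bound, let $X$ attain $\beta(\Phi)$. Take as leaders all non-working nodes and the inner nodes of $P_x$ for $x\in X$. By the claim, these $H+4w\beta(\Phi)$ nodes meet every $\ell$-fort.

For the lower bound, let $|V'|<w\beta(\Phi)$. Since $w\beta(\Phi)\le q$, some cell of $Q$ misses $V'$. Let $X$ be the set of variables $x$ for which $P_x$ contains at least $w$ nodes of $V'$. Then $|X|<\beta(\Phi)$, so some solution leaves $X$ unassigned. For each literal that holds in this solution, one of its $w$ cells misses $V'$. These cells and the cell of $Q$ form an $\ell$-fort missing $V'$. Hence $z_\ell(G)\ge w\beta(\Phi)$. ∎

### D. Formulas That Are Hard to Block

It is $\Sigma_2^p$-complete to decide sentences $\psi=\exists s\,\forall t\;\varphi(s,t)$, where $s,t\in\{0,1\}^m$ and $\varphi$ is a Boolean formula of size at most $m$ [19]. We may assume that $m\ge2$.

In the next lemma every variable, including the auxiliary ones, is available for blocking. For this reason the search for a refutation is spread over a hypercube that tolerates faults.

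**Lemma 4.4.** *Fix a rational $\alpha\in(0,1)$. There is a constant $C'$ such that, given $\psi$ and an integer $K\ge m^{C'}$, one can build in time polynomial in $K$ a guarded formula $\Phi$ with at least $K$ variables and size at most $K^{1+2\alpha}$, for which*
$$\psi\text{ true}\ \Longrightarrow\ \beta(\Phi)\le K^\alpha,\qquad\qquad\psi\text{ false}\ \Longrightarrow\ \beta(\Phi)\ge K^{1-\alpha}.$$

*Proof.* Encode binary strings of length at most $m$ by $m+1$ bits. Let $\Gamma$ be the expander of capacity $2K$ on these codes, so that $D\le m^{O(1)}$. Let $d$ be least with $2^d\ge D^2(2K)^{1+\alpha}$. Call the nodes of the hypercube $\{0,1\}^d$ *sites*, and regard each $\Gamma(u)$ as a set of at most $D$ sites. Put $\tau=(m+1)(2d+1)$ and $h=2d+22$.

A *schedule* declares some sites *open*. It gives each open site, at each time $0,\dots,\tau$, a list of at most $h$ strings of length at most $m$. Some open site must hold the empty string at time $0$. Whenever a site $v$ holds $u$ at time $i$, at least one of the following must be true:

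1. $v\in\Gamma(u)$.
2. $|u|=m$, and $\varphi(u,t)$ is false for some $t$.
3. $i<\tau$, and at time $i+1$ the string $u$ is held by $v$ or by an open neighbor of $v$.
4. $i<\tau$ and $|u|<m$, and at time $i+1$ the site $v$ holds both $u0$ and $u1$.

*Step 1: if $\psi$ is true, there is a set $F$ of at most $(m+1)D$ sites such that every schedule opens a site of $F$.*

Let $s$ witness $\psi$, and let $F$ be the union of $\Gamma(u)$ over the prefixes $u$ of $s$. If no site of $F$ is open, conditions 1 and 2 never apply to a prefix of $s$. By induction, some open site holds a prefix of $s$ at every time. At time $\tau$ none of the four conditions can be met.

*Step 2: if $\psi$ is false and $|F|\le K/(d+1)$, there is a schedule whose open sites are exactly those outside $F$.*

The *route* from site $a$ to site $b$ visits $(b_1,\dots,b_i,a_{i+1},\dots,a_d)$ at stage $i$, for $0\le i\le d$. Call $a$ *good* if its routes to at least three quarters of all sites avoid $F$, and *bad* otherwise. Good sites are outside $F$.

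For independent uniform $a$ and $b$, each stage of the route is uniform. The route therefore meets $F$ with probability at most $K/2^d$, and there are at most $4K$ bad sites.

We first show how to move strings. Suppose that each of several strings has a good origin and a good destination, and that each site is an origin at most twice and a destination at most twice. For each string, at least half of all sites $b$ are reached from both its origin and its destination by routes avoiding $F$. Choose such a $b$ uniformly and independently for each string. Send the string along the first route and then backward along the second. This takes $2d$ time steps.

Fix a site and a stage $i$ in either half of this trip. At most $2\cdot2^i$ strings can be there, each with probability at most $2\cdot2^{-i}$. The expected load is at most $4$, so the load reaches $h$ with probability at most $4^h/h!\le2^{-h}$. Since $(2d+1)2^d2^{-h}<1$, some choice respects the list size everywhere.

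Call a string $u$ *heavy* if $\Gamma(u,k)$ is bad for at least half of the $k\in[D]$, and *light* otherwise. There are fewer than $K$ heavy strings. Indeed, a set $S$ of $K$ heavy strings would have
$$|\Gamma(S)|\le4K+DK/2<\tfrac{15}{16}DK.$$
If $S$ is a set of at most $2K$ light strings, then $\Gamma(S)$ contains at least $(\frac{15}{16}-\frac12)D|S|\ge|S|$ good sites. By Hall's theorem, any family of at most $2K$ light strings $u$ can be assigned distinct good sites, each in its own $\Gamma(u)$.

We now build the schedule in rounds $j=0,\dots,m$, each of $2d+1$ time steps. Round $j$ starts with at most $2K$ distinct strings of length $j$ on good sites, at most two per site. Round $0$ starts with the empty string.

Assign the light strings distinct good destinations in their sets $\Gamma(u)$. Assign the heavy strings arbitrary distinct good destinations, which is possible because $2^d-4K\ge K$. Move all strings as above. On arrival, the light strings satisfy condition 1. If $j<m$, each heavy string splits by condition 4, and this starts the next round. If $j=m$, the heavy strings satisfy condition 2 because $\psi$ is false.

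*Step 3: encoding schedules by a guarded formula.*

Each site $v$ owns the following variables:

- flags $e_v$ and $r_v$;
- the bits of its lists, and one string $t$ for each list position;
- for each neighbor $v'$, a flag $f_{vv'}$ and a private copy of the lists of $v'$;
- the gate variables of a circuit that reads only the variables above.

The circuit checks that $v$ holds the empty string at time $0$ if $r_v$ is true. It also checks that each string held by $v$ satisfies one of conditions 1–4. For condition 2 it uses the recorded $t$. For condition 3 it may use the private copy for $v'$ only if $f_{vv'}$ is true. Its size is polynomial in $m$ and $d$.

The root clause is $\bigvee_vr_v$. The rules are:

- $r_v\Rightarrow e_v$ and $f_{vv'}\Rightarrow e_{v'}$;
- $e_v\Rightarrow x\vee\neg x$ for every variable $x$ owned by $v$;
- $e_v\Rightarrow\gamma$ for every clause $\gamma$ in the standard CNF encoding of the gates and acceptance of the circuit of $v$;
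- $f_{vv'}\Rightarrow x\vee\neg x'$ and $f_{vv'}\Rightarrow\neg x\vee x'$ for every list bit $x'$ of $v'$ and its private copy $x$ at $v$.

A solution yields a schedule whose open sites are those where $e_v$ holds. Conversely, a schedule yields a solution that assigns only variables owned by open sites, with $f_{vv'}$ true exactly for the open neighbors $v'$.

If $\psi$ is true, Step 1 shows that $\{e_v:v\in F\}$ blocks $\Phi$, so $\beta(\Phi)\le(m+1)D$. If $\psi$ is false, apply Step 2 to the owners of any set of at most $K/(d+1)$ variables. This gives $\beta(\Phi)>K/(d+1)$.

The formula has at least $2^d\ge K$ variables, and its size is $K^{1+\alpha}(m\log K)^{O(1)}$. All the stated bounds follow for large $C'$. ∎

### E. Proof of the Main Result

*Proof of Theorem 4.1.* Choose a rational $\delta>0$ with $4\delta<\min\{\varepsilon,\lambda,1-\lambda\}$. In both parts, $n$ is a sufficiently large fixed power of the input length.

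1. Given a CNF formula, add a variable $e$, take $e$ as the root clause, and add the rule $e\Rightarrow\gamma$ for each clause $\gamma$. Choose $n$ so that the resulting guarded formula has size at most $n^\delta$, and apply Lemma 4.3. If the CNF formula is unsatisfiable, then $\beta=0$ and $z_\ell(G)\le n^{\lambda+\delta}$. Otherwise $\beta\ge1$ and $z_\ell(G)\ge n^{1-\delta}/8\ge n^{1-\varepsilon}$.

2. Apply Lemma 4.4 with $\alpha=\delta$ and $K=\lfloor n^{\lambda-3\delta}\rfloor$. The formula has size at most $K^{1+2\delta}\le n^{\lambda-\delta}$, so Lemma 4.3 applies. If $\psi$ is true, then $\beta/N\le K^{\delta-1}$ and
$$z_\ell(G)\le2n^{1-\lambda+4\delta}+n^{\lambda+\delta}\le n^{\max\{\lambda,1-\lambda\}+\varepsilon}.$$
If $\psi$ is false, then $\beta/N\ge K^{-3\delta}$ and $z_\ell(G)\ge n^{1-3\delta}/8\ge n^{1-\varepsilon}$.

For the statements about ratios, use these gaps with $\varepsilon/3$ in place of $\varepsilon$. The size of the returned set then distinguishes the two cases. ∎

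**Corollary 4.5.** *With $\ell$ part of the input, deciding whether a given set is an $\ell$-LFS is coNP-complete, and deciding whether $z_\ell(G)\le k$ is $\Sigma_2^p$-complete.*

*Proof.* Both problems lie in the stated classes, because survival of one leak set can be checked in polynomial time. In part 1 above, the non-working nodes form an $\ell$-LFS exactly when the CNF formula is unsatisfiable. Part 2 gives the second claim. ∎

### F. Dependence on the Number of Failures

Checking every leak set takes $n^{\ell+O(1)}$ time. The next result shows that an exponent linear in $\ell$ is unavoidable even for a very weak guarantee.

**Theorem 4.6.** *Assume ETH, and fix $\varepsilon\in(0,1)$. For no computable $f$ is there an algorithm with ratio $n^{1-\varepsilon}$ and running time $f(\ell)n^{o(\ell)}$.*

*Proof.* Under ETH, whether an $m$-node graph $J$ has a dominating set of size at most $k$ cannot be decided in time $f(k)m^{o(k)}$ [18]. Assume that $m$ is large and $1\le k\le m$. Put $\ell=2k$, $g=\lceil6/\varepsilon\rceil$ and $w=m^g$.

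For each node $a$ of $J$, take a path $P_a$ with $2w$ inner *working* nodes and two ends. Connect these paths end to end, and add a new node at each end. For each node $b$ of $J$, attach to this long path a separate copy of the hubs of an $(m(w+1),2m+1)$-track, using Lemma 4.2 with $\alpha=1/2$. Join these hubs also to all working nodes of $P_a$ whenever $a$ equals $b$ or is adjacent to $b$. The resulting graph $G$ has at most $m^4$ non-working nodes, and $n\le3m^{g+1}$.

Let $T$ be an $\ell$-fort of working nodes, and let $A$ be the set of those $a$ for which $T$ meets $P_a$. Each such path contributes at least two nodes to $\partial T$, so $|A|\le k$. If $A$ failed to dominate some $b$, the track of $b$ would give $c(T)\ge2m+1>\ell$. Hence, if $J$ has no dominating set of size at most $k$, the non-working nodes form an $\ell$-LFS and $z_\ell(G)\le m^4$.

Now let $A$ be a dominating set with $|A|\le k$, and let $|V'|<w$. For each $a\in A$, choose two consecutive working nodes of $P_a$ outside $V'$. Every hub has at least two neighbors among the chosen nodes, so these nodes form a set of cost $2|A|\le\ell$. Hence $z_\ell(G)\ge m^g$.

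Since $m^4n^{1-\varepsilon}<m^g$ for large $m$, the algorithm would decide the dominating set instance in time $f(2k)m^{o(k)}$. ∎

## V. Computation with a Solver

We now match part 2 of Theorem 4.1. We use the following theorem of Bellare, Goldreich and Petrank [17]: given an NP oracle and an instance of an NP relation that has a witness, an exactly uniform witness can be generated in expected polynomial time. In particular, we can sample uniformly from the leak sets of size $\ell$ that a given set does not survive.

> **Algorithm 1: Solver-assisted selection of an $\ell$-LFS**
>
> 1. Set $V'=\emptyset$.
> 2. Repeat $\ell$ times:
>    - Sample $2n^2$ leak sets, independently and uniformly, from those of size $\ell$ that $V'$ does not survive.
>    - Use the oracle to find a smallest set $Z$ that survives all sampled leak sets.
>    - Set $V'=V'\cup Z$. If the oracle confirms that $V'$ is an $\ell$-LFS, return $V'$.
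> 3. Go back to step 1.

**Theorem 5.1.** *For every graph and every $1\le\ell\le n$, Algorithm 1 runs in expected polynomial time with an NP oracle. It always returns an $\ell$-LFS of size at most $\min\{\ell,n/\ell\}\,z_\ell(G)\le\sqrt n\,z_\ell(G)$.*

*Proof.* Finding $Z$ is an NP optimization problem. An optimal $\ell$-LFS survives every sample, so $|Z|\le z_\ell(G)$. The output therefore has at most $\ell z_\ell(G)$ nodes. By (1), it also has at most $n\le(n/\ell)z_\ell(G)$ nodes.

Consider one iteration, and let $\mathcal L$ be the family being sampled. A fixed set that fails on at least $|\mathcal L|/n$ members of $\mathcal L$ survives the whole sample with probability at most $(1-1/n)^{2n^2}\le e^{-2n}$. There are $2^n$ sets. So, except with probability at most $2^ne^{-2n}\le3^{-n}$, the set $Z$ fails on fewer than $|\mathcal L|/n$ members.

By Lemma 2.1, adding leaders preserves survival. Each successful iteration therefore shrinks $\mathcal L$ by a factor greater than $n$. Initially $|\mathcal L|\le n^\ell$, so $\ell$ successful iterations leave it empty. Each pass through step 2 thus returns a set with probability at least $1-n3^{-n}\ge2/3$. ∎

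Stopping the algorithm after three times its expected time bound gives a solver-assisted algorithm in the sense of Section III.

## VI. Conclusion

For $\ell=\lceil n^\lambda\rceil$ failures of any of the three types in [1], we determined the best approximation exponent for resilient leader selection. It is $1-\lambda$ in polynomial time, unless P = NP. It is $\min\{\lambda,1-\lambda\}$ with a solver, unless the polynomial hierarchy collapses. Under these assumptions, a solver improves the exponent exactly when $\lambda<1/2$. From $\ell=\sqrt n$ onward, making every node a leader already has the best possible exponent.

These are worst-case results in which $\ell$ grows, and the hard networks contain nodes of large degree. They do not settle the approximability for a fixed $\ell$, such as the case $\ell=1$ evaluated in [1], or for networks of bounded degree.
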